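# Optimally Certifying Images with Clustered Colors via Randomized Staircases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized discretization defends an image classifier by exploiting clusters among the colors of the image. We ask how much certified robustness such clusters can provide. Consider $n$-pixel images whose colors have $k$-means cost at most $SD^2$, and arbitrary stochastic transformations with distortion $D$ per pixel. We show that the largest $\ell_\infty$ radius certifiable for all base classifiers is, up to constant factors,
$$D\Big/\sqrt{\min\{n,\;k^2+k^{5/2}S^{1/2}+k^2S\}}.$$
One polynomial-time transformation attains this radius without knowing $k$ or $S$. Randomized discretization itself can fall short by a factor of $\sqrt k$, however its noise level and centers are chosen.

## 1 Introduction

Small adversarial perturbations can change the predictions of accurate image classifiers. One way to protect a pre-trained classifier is to pass its input through a stochastic transformation. If clean and perturbed images produce similar output distributions, then every classifier treats them similarly, which yields a certificate [1, 2, 3].

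Against $\ell_\infty$ attacks these certificates deteriorate with resolution. Gaussian noise of scale $D$ certifies a radius of order $D/\sqrt n$ on $n$ pixels, and other noise distributions do no better [4, 5, 6]. However, these impossibility results assume nothing about the image.

Zhang and Liang [1] observed that the colors of an image often cluster. Their defense, *randomized discretization* (RandDisc), adds Gaussian noise and rounds each pixel to one of $k$ centers selected from the image. Pixels near a center are then hardly affected by an attack. Their certificate has one term for selecting the centers and another for rounding the pixels, and is evaluated numerically. It does not reveal how the radius depends on the quality of the clustering, or whether another transformation could use the clusters better.

In this paper, we answer both questions. We measure the quality of the clustering by its $k$-means cost, written $SD^2$, and show that the optimal radius is of order $D/\sqrt{N(k,S)}$, where
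$$N(k,S):=\min\{n,\;k^2+k^{5/2}S^{1/2}+k^2S\}.\tag{1}$$

The middle term of (1) comes from a conflict between the two parts of the certificate. A defense should place its rounding transitions in the valleys of the color histogram. Spreading a transition over many valleys makes each stray pixel less sensitive. But the adversary can move the valleys, and every valley that is used leaks information about the perturbation. Our defense, the *randomized staircase* (RandStair), balances the two effects. Our lower bound shows that every transformation faces this conflict, including those that never form clusters and do not act pixel by pixel.

## 2 Background

An image $x$ has pixels $x_1,\dots,x_n\in\mathbb R^q$. An attack produces $x'$ with $\|x-x'\|_\infty\le\epsilon$. A stochastic transformation is any randomized map from images to images, and $\tilde x,\tilde x'$ denote its outputs on $x,x'$. Fix $D>0$ and define
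$$\mathrm{cost}_k(x):=\min_{c_1,\dots,c_k}\sum_{i=1}^n\min_a\|x_i-c_a\|_2^2,\qquad \mathcal X(k,S):=\{x:\mathrm{cost}_k(x)\le SD^2\}.$$
A transformation has *distortion $D$* on a class $\mathcal X$ if $\mathbb E\|\tilde x-x\|_2^2\le nqD^2$ for all $x\in\mathcal X$.

As in [1], the margin of a base classifier $f$ for a label $y$ is
$$P(f(\tilde x)=y)-\max_{y'\ne y}P(f(\tilde x)=y').$$
When it is positive, a vote over many independent runs recovers $y$. Fix $\gamma\in(0,1)$. A transformation *certifies radius $\epsilon$* on $\mathcal X$ if, for all $f$ and $y$, a margin of at least $\gamma$ at $x\in\mathcal X$ implies a positive margin at every $x'$ within distance $\epsilon$.

Margins change by at most twice the total variation distance, so $\mathrm{TV}(\tilde x,\tilde x')<\gamma/2$ is sufficient for certification. Conversely (compare [4]), certification requires
$$\mathrm{TV}(\tilde x,\tilde x')\le1-\beta,\qquad\beta:=(1-\gamma)/2.\tag{2}$$
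Otherwise the indicator of a distinguishing event has margin above $\gamma$ at $x$ and negative margin at $x'$.

We write $\mathrm{clip}(t):=\min\{1,\max\{0,t\}\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $\gamma$ and $q$.

## 3 Stochastic transformations

**Randomized discretization.** RandDisc selects a finite set of centers from $x$. It then draws independent $w_i\sim\mathcal N(0,\sigma^2I)$ and outputs the center nearest to $x_i+w_i$.

Our transformation treats the channels independently. We describe it for $q=1$, in units where $D=1$.

**Stochastic rounding.** For an integer $a$ and $u\in[0,1)$, let $\mathrm{round}(a+u)$ equal $a+1$ with probability $\sin^2(\pi u/2)$, and $a$ otherwise.

**Randomized staircase.** Given integers $k,j\ge1$, let $B:=50k$. Divide each *cell* $[a,a+1]$ into $B$ equal *slots*. Let $\rho_s(x)$ be the distance from the midpoint of slot $s$ to its $j^2$-th nearest pixel, counted with multiplicity ($\infty$ if $n<j^2$). Give the slot the weight
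$$\phi_s(x):=\mathrm{clip}(B\rho_s(x)-2).$$
In each cell, draw $j$ slots independently with probabilities proportional to $\phi_s(x)^2$, or uniformly if all weights vanish. Let $J_s$ count the draws of slot $s$.

The *staircase* $\theta$ is the continuous function that fixes the integers and has slope $BJ_s/j$ on slot $s$. It crosses each cell in $j$ ramps, placed where few pixels lie. The output is
$$\tilde x_i=\mathrm{round}(\theta(x_i)),$$
with independent roundings. Each pixel stays in its cell, so it moves by at most $D$.

**Selecting the parameters.** Let $r_{k,j}(x)$ be the smallest $r$ such that all but at most $kj^2$ pixels lie within distance $r$ of some set of $k$ centers. Define
$$\Gamma(k,j):=kj(k+j).$$
List the pairs $(k,j)$ of powers of two with $\Gamma(k,j)\le n$ in increasing order of $\Gamma$. Accept each pair independently with probability
$$\sin^2\!\Big(\frac\pi2\,\mathrm{clip}\big(2-50k\,r_{k,j}(x)\big)\Big).$$
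RandStair uses the staircase of the first accepted pair. If no pair is accepted, it takes $\theta$ to be the identity.

The procedure runs in polynomial time. Only occupied cells need to be sampled. The radius $r_{k,j}$ is half the difference of two pixel values, and each candidate can be tested by dynamic programming over the sorted pixels.

## 4 Theoretical analysis

We first certify RandStair. We then prove a matching limit for all transformations, and a stronger limit for RandDisc.

### 4.1 Upper bound on the total variation distance

**Proposition 1.** *There is an absolute constant $C$ such that, for all images with $\|x-x'\|_\infty\le\epsilon$, RandStair satisfies $\|\tilde x-x\|_\infty\le D$ and*
$$\mathrm{TV}(\tilde x,\tilde x')\le\frac{C\epsilon}{D}\,\min_{k\ge1}\sqrt{q\,N\big(k,\mathrm{cost}_k(x)/D^2\big)}.$$
*In particular, it certifies a radius $\gtrsim D/\sqrt{N(k,S)}$ on every class $\mathcal X(k,S)$ simultaneously.*

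The clusters need not be separated or balanced. The bound accounts for the adversary's influence on the staircase and on its parameters.

#### 4.1.1 Proof of Proposition 1

**Notations.** Let $H(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. It dominates total variation and does not increase under data processing, and $H^2$ is subadditive over independent coordinates. For a two-stage experiment $U\to V$, the triangle inequality through the joint law $p_U\,p'_{V|U}$ gives
$$H(p_V,p'_V)\le H(p_U,p'_U)+\Big(\mathbb E_{u\sim p_U}H^2(p_{V|u},p'_{V|u})\Big)^{1/2}.\tag{3}$$
As $t$ varies, the square root of the law of $\mathrm{round}(t)$ traces a continuous curve of speed $\pi/2$. Therefore
$$H(\mathrm{round}(t),\mathrm{round}(t'))\le\tfrac\pi2|t-t'|.\tag{4}$$

**Proof.** The $k$-means cost of a channel is at most that of the image. By subadditivity and scaling, we may assume $q=D=1$. Both $\rho_s$ and $r_{k,j}$ are $1$-Lipschitz in the $\ell_\infty$ norm.

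*Fixed parameters.* We claim that the $(k,j)$ staircase satisfies
$$H^2(\tilde x,\tilde x')\lesssim\Gamma(k,j)\,\epsilon^2\qquad\text{whenever } r_{k,j}(x)\le2/B.\tag{5}$$
Since $H^2\le2$, we may assume $\epsilon\le1/B$. Fix $k$ centers such that at most $kj^2$ pixels, the *outliers*, are farther than $2/B$ from all of them.

Call a slot *near* if its midpoint is within $6/B$ of a center. At most $13k$ slots are near. For any other slot, all pixels within $4/B$ of its midpoint are outliers.

Call a slot *crowded* if $\rho_s(x)\le4/B$. An outlier is within $4/B$ of at most $9$ midpoints, so at most $13k+9k\le B/2$ slots are crowded in total. All other slots have weight $1$ under both $x$ and $x'$.

In each cell, the weight vectors $\phi,\phi'$ of the two images thus have squared norm at least $B/2$. One draw from that cell contributes a squared Hellinger distance of
$$\Big\|\frac\phi{\|\phi\|}-\frac{\phi'}{\|\phi'\|}\Big\|^2\le\frac{\|\phi-\phi'\|^2}{\|\phi\|\,\|\phi'\|}\le\frac2B\|\phi-\phi'\|^2.$$
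Only the weights of crowded slots change, each by at most $B\epsilon$. Summing over draws and cells,
$$H^2(\theta,\theta')\le jB^2\epsilon^2.\tag{6}$$

Next, let $n_s$ count the pixels of $x$ within $2/B$ of the midpoint of slot $s$. Every slot that meets the segment from $x_i$ to $x_i'$ counts pixel $i$. Hence
$$\sum_i|\theta(x_i)-\theta(x'_i)|^2\le(B\epsilon/j)^2\sum_sn_sJ_s^2.$$
Under $x$, a slot can be drawn only if $n_s<j^2$. Separating the near slots from the others,
$$\sum_{s:\,n_s<j^2}n_s\le13kj^2+5kj^2\le Bj^2/2.$$
Each draw selects a given slot with probability at most $2/B$, so $\mathbb EJ_s^2\le2j/B+4j^2/B^2$. Consequently,
$$\mathbb E\sum_i|\theta(x_i)-\theta(x'_i)|^2\le(B^2j+2Bj^2)\,\epsilon^2.\tag{7}$$
Inequalities (3), (4), (6) and (7) prove (5).

*Selected parameters.* Let $\Gamma^*$ be the value of $\Gamma$ at the first listed pair with $50k\,r_{k,j}(x)\le1$, or $n$ if there is no such pair. Under $x$ that pair is accepted surely. All later outcomes then have probability zero, so merging them does not change $H$. It therefore suffices to compare the acceptance decisions of pairs with $\Gamma\le\Gamma^*$. By (4), the selection has squared Hellinger distance at most
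$$\sum_{(k,j):\,k^2j\le\Gamma^*}(25\pi k\epsilon)^2\lesssim\epsilon^2\sum_{j=1,2,4,\dots}\frac{\Gamma^*}j\lesssim\Gamma^*\epsilon^2.$$

Every pair that can be selected under $x$ has $\Gamma\le\Gamma^*$ and satisfies the hypothesis of (5). The identity can be selected only if $\Gamma^*=n$, and it contributes $H^2\lesssim n\epsilon^2$ by (4). Thus (3) gives $H^2(\tilde x,\tilde x')\lesssim\Gamma^*\epsilon^2$.

Finally, suppose $\mathrm{cost}_k(x)\le S$, and round $k$ up to a power of two. At most $2500k^2S$ pixels are farther than $1/(50k)$ from the optimal centers. Let $j\ge1$ be the least power of two with $j^2\ge2500kS$. Then $50k\,r_{k,j}(x)\le1$ and $j\le1+100\sqrt{kS}$, so
$$\Gamma^*\le\min\{n,\;k^2j+kj^2\}\lesssim N(k,S).\qquad\blacksquare$$

### 4.2 Optimal certified radius

**Proposition 2.** *Let $k\ge2$ and $S\ge0$. If a stochastic transformation has distortion $D$ and certifies radius $\epsilon$ on $\mathcal X(k,S)$, then*
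$$\epsilon\lesssim D/\sqrt{N(k,S)}.$$

Together, Propositions 1 and 2 determine the optimal radius for all $n$, $S$ and $k\ge2$, with no logarithmic gap.

The proof runs a random walk on clustered images. The cluster colors drift, and a few pixels travel between neighboring clusters. An accurate transformation must distinguish some neighboring clusters, which makes it sensitive to the traveling pixels. It cannot distinguish two clusters when their colors coincide, which makes it sensitive to the drift as well. We show that the two sensitivities cannot both be small.

#### 4.2.1 Proof of Proposition 2

**Notations.** The hard images vanish outside the first channel, and we identify them with vectors in $\mathbb R^n$. For an output image $v$, let $v_i$ be the first channel of pixel $i$. Set $R:=100\sqrt q\,D/\beta$. The construction has integer parameters $K,L\ge1$ and a parameter $\eta\in(0,\beta^2/8]$. Let $h:=R/K$.

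*Colors.* Let $z_0,\dots,z_K$ be uniform on $\{1,\dots,5L\}$. For $K\ge4$, set
$$c_a:=h\big(a+\mathrm{clip}(z_a/L-2)\big)\in I_a:=[ah,(a+1)h].$$
For $K\le3$, set $c_a:=ah$ and $I_a:=\{ah\}$.

*Pixels.* Call vertex $3La$ of the path $\{0,\dots,3KL\}$ *hub $a$*. Let $\xi_i$ be a uniform hub with probability $1-\eta$, and a uniform vertex otherwise. All hubs have the same probability $\alpha\in[\frac1{4K},\frac1{K+1}]$. If $\xi_i=3L(a-1)+t$ with $0\le t\le3L$, set
$$x_i:=c_{a-1}+\mathrm{clip}(t/L-1)\,(c_a-c_{a-1}).$$
A vertex adjacent to a hub has the same color as the hub. All coordinates of $\omega:=(z,\xi)$ are independent, and the image $x(\omega)$ satisfies
$$\mathbb E\,\mathrm{cost}_{K+1}(x(\omega))\le\eta nh^2.\tag{8}$$

*Walk.* In one step $\omega\to\omega'$, all coordinates move independently. Each $z_a$ moves to each of its neighbors with probability $1/4$. Each $\xi_i$ moves from $t$ to each neighbor with probability $\kappa/P(\xi_i=t)\le1/4$, where $\kappa:=\eta/(16KL)$. With the remaining probability the coordinate stays put.

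These chains are reversible and lazy, so their eigenvalues lie in $[0,1]$. Each color moves by at most $h/L$, and $0\le c_a-c_{a-1}\le2h$. Hence
$$\|x(\omega)-x(\omega')\|_\infty\le3R/(KL).$$

**Lemma.** *Under the hypotheses of Proposition 2, suppose $3R/(KL)\le\epsilon$ and $P(x(\omega)\in\mathcal X(k,S))\ge3/4$. Then*
$$(KL)^2\gtrsim\eta n+\min\{n,\sqrt{K^3\eta n}\}.$$

**Proof of the lemma.** *Step 1: smoothing.* There are finitely many states, so a single measure $\nu$ dominates all output distributions. Let $\psi(\omega,\cdot)$ be the square root of the output density if $x(\omega)\in\mathcal X(k,S)$, and zero otherwise. We write $|\cdot|_\nu$ for the $L^2(\nu)$ norm. The norm $\|\cdot\|$ and its inner product also average over all coordinates of $\omega$ that have not been fixed.

Define $g(\omega):=\mathbb E[\psi(\omega')\mid\omega]$, so that $|g(\omega)|_\nu\le1$. Both images of a step lie in the class with probability at least $1/2$. Since $\int\sqrt{pp'}\ge1-\mathrm{TV}(p,p')$, inequality (2) gives
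$$\|g\|\ge\langle\psi,g\rangle\ge\beta/2.\tag{9}$$

Let $W_\iota$ be the transition operator of coordinate $\iota$, and let $\mathcal E_\iota:=\langle g,(I-W_\iota)g\rangle$. Expand $\psi$ in the product eigenbasis. A component with eigenvalues $(\lambda_\iota)$ enters $\sum_\iota\mathcal E_\iota$ with the factor $s\prod_\iota\lambda_\iota^2\le se^{-2s}\le1$, where $s=\sum_\iota(1-\lambda_\iota)$. Therefore
$$\sum_\iota\mathcal E_\iota\le1.\tag{10}$$
Explicitly, $\mathcal E_\iota$ is the sum of the squared increments of $g$ along the path of coordinate $\iota$. The sum is multiplied by $\kappa$ for a pixel and by $1/(20L)$ for a color.

Let $g_{i,a}$ denote $g$ with $\xi_i$ fixed at hub $a$, and let $Q_a:=\sum_i\|g_{i,a}-g_{i,a-1}\|^2$. Cauchy–Schwarz along the $3L$ edges between consecutive hubs gives
$$\sum_{a=1}^KQ_a\le3L/\kappa=48KL^2/\eta.\tag{11}$$

*Step 2: accuracy separates the hubs.* Define
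$$\mu_{i,a}(v):=\mathbb E\,g_{i,a}(\cdot,v)^2,\qquad T:=\frac1n\sum_{i=1}^n\sum_{a=1}^K\int|\mu_{i,a}-\mu_{i,a-1}|\,d\nu.$$
By (9), every $i$ satisfies $\alpha\sum_a\int\mu_{i,a}\,d\nu\ge\beta^2/4-\eta\ge\beta^2/8$. If $\xi_i$ is hub $a$, then $x_i(\omega')\in I_a$. Jensen's inequality and the distortion bound thus give
$$\alpha\sum_{i,a}\int\mu_{i,a}(v)\,\mathrm{dist}(v_i,I_a)^2\,d\nu\le nqD^2.$$

For every real $t$ we have $\alpha\sum_a\mathrm{dist}(t,I_a)^2\ge R^2/512$. Indeed, for $K\ge4$ at most $K/4+2$ intervals are closer than $R/8$ to $t$, which leaves at least $K/2$ others. For $K\le3$ the terms $a=0$ and $a=K$ suffice.

The maximum of a sequence is at most its minimum plus the sum of its absolute increments. Hence, pointwise in $v$,
$$\alpha\sum_a\mu_{i,a}\le\frac{512}{R^2}\,\alpha\sum_a\mu_{i,a}\,\mathrm{dist}(v_i,I_a)^2+\sum_{a=1}^K|\mu_{i,a}-\mu_{i,a-1}|.$$
Integrating and averaging over $i$,
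$$T\ge\beta^2/8-512qD^2/R^2\ge\beta^2/16.\tag{12}$$

*Step 3: traveling pixels.* We have $\int|\mu_{i,a}-\mu_{i,a-1}|\,d\nu\le2\|g_{i,a}-g_{i,a-1}\|$. By (11) and Cauchy–Schwarz, $T\le14KL/\sqrt{\eta n}$. With (12), this gives $(KL)^2\gtrsim\eta n$. The lemma follows if $K\le3$ or $K>\sqrt n$, so assume $4\le K\le\sqrt n$.

*Step 4: merging colors.* Fix $a\ge1$. Call the pair $(z_{a-1},z_a)$ *closed* if $z_{a-1}>4L$ and $z_a\le L$, an event of probability $1/25$. One step after a closed pair, $c_{a-1}=c_a$ still holds. A pixel that starts at hub $a-1$ and one that starts at hub $a$ then receive the same color.

Let $g^\circ$ be the average of $g$ over closed values of this pair, with the other coordinates fixed. By the preceding observation,
$$g^\circ_{i,a}=g^\circ_{i,a-1}\qquad\text{for all } i.\tag{13}$$

Put $e=e^{(a)}:=g-g^\circ$. By Cauchy–Schwarz along its path, resampling $z_a$ uniformly changes $g$ by at most $100L^2\mathcal E_{z_a}$ in mean square. Conditioning a resampled pair to be closed costs a factor of at most $25$. Jensen's inequality gives $\|e^{(a)}\|^2\le5000L^2(\mathcal E_{z_{a-1}}+\mathcal E_{z_a})$, and (10) yields
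$$\sum_a\|e^{(a)}\|^2\le10^4L^2.\tag{14}$$

Let $\chi_i$ equal $1$ if $\xi_i$ is hub $a$, $-1$ if it is hub $a-1$, and $0$ otherwise. Define
$$A(\omega,v):=\sum_i\chi_i\,\mathrm{sign}\big(\mu_{i,a}(v)-\mu_{i,a-1}(v)\big).$$
Then
$$\alpha\sum_i\int|\mu_{i,a}-\mu_{i,a-1}|\,d\nu=\langle g,Ag\rangle=\langle g^\circ,Ag^\circ\rangle+2\langle e,Ag^\circ\rangle+\langle e,Ae\rangle.\tag{15}$$

Exchanging the two hubs in coordinate $\xi_i$ preserves the law of $\omega$, preserves $g^\circ$ by (13), and flips $\chi_i$. So the first term on the right of (15) vanishes. The cross terms in $\|Ag^\circ\|^2$ vanish for the same reason, which gives $\|Ag^\circ\|^2\le2\alpha n$.

For the last term, (13) implies
$$e_{i,a}^2-e_{i,a-1}^2=(g_{i,a}-g_{i,a-1})(e_{i,a}+e_{i,a-1}).$$
With $Y:=\sum_i\chi_i^2$, Cauchy–Schwarz gives
$$\langle e,Ae\rangle\le\Big(2\alpha Q_a\,\mathbb E\big[Y|e(\omega)|_\nu^2\big]\Big)^{1/2}.$$
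The count $Y$ is binomial with mean $\bar Y=2\alpha n$. Using $Y\le2\bar Y+(Y-\bar Y)^2/(4\bar Y)$ and $|e(\omega)|_\nu\le2$, we obtain
$$\mathbb E\big[Y|e(\omega)|_\nu^2\big]\le4\alpha n\|e\|^2+1.$$

Now sum (15) over $a$, and apply Cauchy–Schwarz with (11) and (14):
$$\alpha nT\lesssim L\sqrt{\alpha nK}+\sqrt{\alpha KL^2/\eta}\,\sqrt{\alpha nL^2+K}.$$
Since $\alpha\asymp1/K$ and $K\le n/K$, this becomes
$$T\lesssim\frac{KL}{\sqrt n}+\frac{(KL)^2}{\sqrt{K^3\eta n}}.$$
By (12), one of the two terms is $\gtrsim1$. This proves the lemma. $\square$

**Proof of the proposition.** Let $\Lambda:=3R/\epsilon$. We must show $\Lambda^2\gtrsim N(k,S)$.

The constant images $0$ and $\epsilon\mathbf 1$ belong to the class, and by (2) their output distributions share mass at least $\beta$. Adding their distortion bounds gives $\beta n\epsilon^2/2\le2nqD^2$. Hence $\Lambda\ge4$.

If $k\ge\Lambda+2$, take $K=\lceil\Lambda\rceil$, $L=1$ and $\eta=\beta^2/8$. When $L=1$, every pixel equals one of the $K+1\le k$ colors, so the cost is zero. The lemma gives $\Lambda^2\gtrsim n$.

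Otherwise $k\le2\Lambda$, so $\Lambda^2\gtrsim k^2$. This settles the case $S=0$. For $S>0$, take
$$K=k-1,\qquad L=\lceil\Lambda/K\rceil,\qquad\eta=\min\Big\{\frac{\beta^2}8,\frac{SD^2}{4nh^2}\Big\}.$$
Then $\Lambda\le KL\le3\Lambda$ and $\eta n\asymp\min\{n,k^2S\}$. By (8) and Markov's inequality, the lemma applies. If $k^2S\ge n$, it gives $\Lambda^2\gtrsim n$. If $k^2S<n$, it gives
$$\Lambda^2\gtrsim k^2S+\min\{n,\;k^{5/2}S^{1/2}\}.$$
In every case $\Lambda^2\gtrsim N(k,S)$. $\blacksquare$

### 4.3 Certified radius of RandDisc

**Proposition 3.** *Let $q=1$, $k\ge2$ and $S>0$. Consider RandDisc with any fixed $\sigma>0$ and any rule, independent of the pixel noise, for selecting any finite number of centers from the image. If it has distortion $D$ and certifies radius $\epsilon$ on $\mathcal X(k,S)$, then*
$$\epsilon\lesssim D/\sqrt{\min\{n,\;k^3S\}}.$$

For $S\ge k$ and $n\ge k^3S$, this is smaller than the radius of RandStair by a factor of order $\sqrt k$. The reason is that a Gaussian transition is either confined to one valley or wide enough to cover a cluster. It cannot use several valleys while skipping the clusters between them.

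#### 4.3.1 Proof of Proposition 3

By decreasing $S$, we may assume $k^3S\le n$. We choose three large constants $R/D$, $b$ and $M$, in this order, depending only on $\gamma$. Let $h:=R/k$ and $m:=\lfloor SD^2/h^2\rfloor$, so that $km\le n$.

If $k<100$ or $m<M^2k$, then $k^3S\lesssim N(k,S)$ and Proposition 2 suffices. Otherwise let $\epsilon_0:=MR/\sqrt{km}\le h$. Since $\epsilon_0\lesssim D/\sqrt{k^3S}$, it is enough to show that $\epsilon_0$ is not certified.

Let $x$ have one pixel at each of $0,R/m,\dots,(m-1)R/m$. Divide its other pixels as evenly as possible among the levels $0,h,\dots,(k-1)h$, so that each level receives at least $n/(4k)$. Both $x$ and $x':=x+\epsilon_0\mathbf 1$ lie in $\mathcal X(k,S)$.

*The threshold.* Given the centers, there is $t_0\in[-\infty,\infty]$ such that an output exceeds $R/2$ exactly when its noisy pixel exceeds $t_0$. If $t_0\notin[R/8,7R/8]$ or $\sigma>R$, a constant fraction of the pixels each incur error at least $R/4$ with constant probability. For large $R/D$, the distortion bound therefore forces $\sigma\le R$. It also forces $t_0\in[R/8,7R/8]$ with probability at least $1-\beta/8$, under either image.

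*The signal.* Let $p_i(u):=P(x_i+w_i>u)$, and define
$$F:=\sum_ip_i,\qquad V:=\sum_ip_i(1-p_i),\qquad G(u):=F(u-\epsilon_0)-F(u).$$
We claim that for $u\in U:=[R/16,15R/16]$, with an absolute implied constant,
$$G(u)\gtrsim M^2(1+\sigma/\epsilon_0).\tag{16}$$

Note that $G(u)$ is the expected number of pixels in $(u-w-\epsilon_0,u-w]$, where $w\sim\mathcal N(0,\sigma^2)$. With constant probability $u-w\in U$. Since $m\epsilon_0/R\ge M^2$, the evenly spaced pixels give $G(u)\gtrsim m\epsilon_0/R=M^2h/\epsilon_0$. This proves (16) for $\sigma\le h$. If $h<\sigma\le R$, then $\gtrsim\sigma/h$ levels lie within $\sigma$ of $u$, and each of their pixels contributes $\gtrsim\epsilon_0/\sigma$. Thus $G(u)\gtrsim n\epsilon_0/R\ge M^2R/\epsilon_0$, which again gives (16).

The log-odds of the standard normal distribution function have derivative at least $1/2$. Writing $p=p_i(u)$ and $p'=p_i(u-\epsilon_0)$, we get $p'-p\ge(1-e^{-\epsilon_0/(2\sigma)})\,p'(1-p)$. So both $V(u)$ and $V(u-\epsilon_0)$ are at most $(1+2\sigma/\epsilon_0)G(u)$. With (16), and again with an absolute constant,
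$$1+V(u)+V(u-\epsilon_0)\lesssim G(u)^2/M^2\qquad(u\in U).\tag{17}$$

*The test.* Let $Z$ count the outputs above $R/2$. Let $t$ be the midpoint between the largest output that is at most $R/2$ and the smallest output above $R/2$. Set $t=+\infty$ if $Z=0$ and $t=-\infty$ if $Z=n$. Both $Z$ and $t$ are functions of the output, and no noisy pixel lies between $t_0$ and $t$.

Work under $x$, conditionally on the centers. An interval with expected pixel count $b$ is empty with probability at most $e^{-b}$. Together with Chebyshev's inequality, this shows that
$$|F(t)-F(t_0)|\le b,\qquad|Z-F(t_0)|\le b\sqrt{V(t_0)},$$
except with probability $2e^{-b}+b^{-2}\le\beta/8$.

The first inequality implies $|V(t)-V(t_0)|\le b$. When $t_0\in[R/8,7R/8]$ and $M$ is large, it also implies $t\in U$, by (16). Then (17) gives $Z<F(t)+G(t)/2$.

Under $x'$, the same argument applies with $F$ and $V$ shifted by $\epsilon_0$. It gives $t\in U$ and $Z>F(t-\epsilon_0)-G(t)/2=F(t)+G(t)/2$. Each conclusion holds with probability at least $1-\beta/4$. Hence $\mathrm{TV}(\tilde x,\tilde x')\ge1-\beta/2$, which violates (2). $\blacksquare$

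## 5 Examples

**Effect of the clustering cost.** Until it reaches the Gaussian value $D/\sqrt n$, the optimal radius passes through three regimes.

| Cost | Optimal radius |
|---|---|
| $S\le1/k$ | $D/k$ |
| $1/k\le S\le k$ | $D/(k^{5/4}S^{1/4})$ |
| $S\ge k$ | $D/(k\sqrt S)$ |

**Effect of the number of colors.** Gaussian noise can hide perturbations of $k$ numbers up to radius $D/\sqrt k$. Yet for images with at most $k$ colors and $n\ge k^2$ pixels, the optimal radius is only $D/k$. Counting the parameters of the palette therefore gives the wrong answer.

**Effect of outliers.** Consider images in which all but $m$ pixels take one of $k\ge2$ colors. The same proofs apply, with $j\asymp1+\sqrt{m/k}$ and $\eta=\min\{\beta^2/8,\,m/(4n)\}$. The optimal radius is of order
$$D\Big/\sqrt{\min\{n,\;k^2+\sqrt{k^3m}+m\}}.$$
For large $n$, an image with $k$ colors allows radius $D/k$, and so does an image with two colors and $k^2$ outliers. Having both $k$ colors and $k^2$ outliers lowers the radius to $D/k^{5/4}$.

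**Effect of resolution.** A drawing with a bounded number of flat colors and $O(\sqrt n)$ blended edge pixels is certified at radius $\gtrsim D/n^{1/4}$. In contrast, if pixels lie at a fixed root-mean-square distance $\rho$ from their centers, then $S=n\rho^2/D^2$. As $n$ grows, the best worst-case gain over Gaussian noise is then of order $\max\{1,D/(k\rho)\}$. This is consistent with the constant-factor improvement on ImageNet reported in [1].

## 6 Discussion

The closest work besides [1] is that of Chen et al. [7]. They certify deterministic discretization when pixels form well-separated clusters, and give evidence that it fails on complex datasets. Their codebook is fixed at training time, and they do not determine an optimal radius. Awasthi et al. [8] and Pfrommer et al. [9] improve smoothing certificates through low-dimensional linear structure, whereas $\mathcal X(k,S)$ spans the whole image space.

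Two boundary cases of our results were known in essence. For $k\ge n$, Proposition 2 is a form of the curse of dimensionality [4, 5, 6]. For $S=0$, rounding to a randomly shifted grid, as in Saks and Zhou [10], attains radius $D/k$ by a union bound.

We also borrow several techniques. Sampling by squared distance follows k-means++ [11], although we sample transitions rather than centers. The use of $\sin^2$ profiles for stable rounding is related to spherical cubes [12]. Smoothing a map in order to pass from simultaneous moves to single-coordinate moves comes from the theory of metric cotype [13]. Yang et al. [6] brought cotype to randomized smoothing.

Our results concern classifier-independent certificates under a pixelwise distortion constraint. We have not optimized the constants or run experiments. The lower bounds hold in the worst case over each class, and the hard images have no spatial structure, so spatial regularity may allow larger radii. Finally, we treat $q$ as a constant. The sharp dependence on $q$, which matters when patches are quantized in place of pixels, remains open.
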